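# A Short Proof for the Inference of k-Testable and k-Piecewise Testable Languages from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

García and Ruiz gave two algorithms that identify the $k$-testable and the $k$-piecewise testable languages from positive data. Each builds, in time linear in the length of the sample, an automaton for the smallest $k$-right testable (resp. $k$-right piecewise testable) language containing it. We derive both results from one observation: the output is the automaton of an equivalence relation, less some states from which no final state can be reached. The proof uses neither the theorem of Ginsburg and Rose nor Simon's factorization property, and it treats words of all lengths and samples of all sizes at once. It also gives somewhat better time bounds.

## 1 Introduction

Gold [8] showed that positive examples do not suffice to identify the regular languages in the limit, and Angluin [1] characterized the indexed families for which they do. Two such families are obtained by fixing an integer $k$. Membership in a *$k$-testable* language depends on the segments of length $k$ of a word and on its two ends. Membership in a *$k$-piecewise testable* language depends on its scattered subwords of length at most $k$ [15]. If the order in which segments or subwords first appear is also recorded, one obtains the larger *right* families [4], [2].

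That these families are identifiable has a well-known short proof: there are finitely many classes of words, and the learner stores those it meets (see [9], [12]). García and Ruiz [5] prove more, since their learners build small automata whose languages are known exactly at every stage. Their main theorem [5, Theorem 15] says that the cascade product built by their algorithm $k$-TI from a word $x$, with $|x|\ge k$, accepts exactly the class $[x]_{k,R}$. They conclude that $k$-TI outputs the smallest $k$-right testable language containing the sample. Their algorithm $k$-PWTI does the same for subwords.

The proof in [5], the only one we know, invokes the Ginsburg–Rose theorem and obtains one inclusion by an induction in the product. The other inclusion is left to inspection. Short words require a modified transducer, and larger samples a further discussion. The algorithm $k$-PWTI is justified separately, through a factorization property of Simon and the convergence argument of [13].

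Here a single statement, Proposition 6, serves both families. We attach to a word the chain formed by the sets of segments, or of subwords, of its prefixes. This chain can only be extended as the word is read. Hence a word equivalent to a sample word never produces a chain that the sample has not produced. The main theorem (Theorem 13) follows by writing chains as lists, and its proof does not use Section 4. We also lower the time bounds of [5] from $O(m^{2k}n)$ to $O(m^kn)$ for $k$-TI, and from $O(kn\log m)$ to $O(n\log m)$ for $k$-PWTI, where $m$ is the size of the alphabet and $n$ the length of the sample.

The contribution is the common proof, and its ingredients have earlier sources. The algorithms, including the description of states by a list and a suffix, are those of [5]; their transducer method is developed further in [6]. The automaton of a right congruence is the Myhill–Nerode construction [11]. The connection between right piecewise testability and automata whose only cycles are loops is due to Brzozowski and Fich [2]. Heinz and Rogers [10] also learn by selecting part of a fixed automaton. Keeping only the part visited by the sample, however, would not prove Theorem 13, as Section 5.1 shows. Lemma 9 is a form of the counter recurrence of Fleischer and Kufleitner [3] and is close to [7, Lemma 6]. The amortized count in Section 4.3 is the one used for Simon-Trees in [7].

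## 2 Definitions and notation

### 2.1 Words, automata and samples

Fix a finite alphabet $\Sigma$ and an integer $k\ge1$. The empty word is $\varepsilon$. A *sample* is a finite nonempty set $S\subseteq\Sigma^*$. We write $\mathrm{Pr}(x)$ for the set of prefixes of $x$, including $\varepsilon$ and $x$, and $\mathrm{Pr}(S)$ for the set of prefixes of words of $S$. Automata are deterministic and may be partial, so a run may be blocked.

An equivalence *saturates* a language if the language is a union of classes. The smallest saturated language containing $S$ is thus the union of the classes of the words of $S$.

A *presentation* of $L$ is an infinite sequence whose set of terms is $L$. An algorithm *identifies $L$ in the limit* if, on the growing samples given by any presentation, its output is eventually a fixed automaton accepting $L$.

For time bounds we put $m=\max(2,|\Sigma|)$ and $n=1+\sum_{x\in S}|x|$. Letters are coded by integers below $m$, and operations on indices and pointers have unit cost.

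### 2.2 k-piecewise testable languages

A *subword* of $x$ is a word obtained by deleting letters of $x$. Let $s_j(x)$ be the set of subwords of $x$ of length at most $j$.

**Definition 1** Write $x\equiv_j y$ if $s_j(x)=s_j(y)$. Write $x\equiv_{k,R}y$ if every prefix of either word has the same set $s_k$ as some prefix of the other. A language is *$k$-piecewise testable* if $\equiv_k$ saturates it, and *$k$-right piecewise testable* if $\equiv_{k,R}$ does.

### 2.3 k-testable languages

A *segment* of $x$ is a block of consecutive letters. Let $t_k(x)$ be the set of segments of $x$ of length $k$. Let $i(x)$ and $f(x)$ be the longest prefix and the longest suffix of $x$ of length less than $k$.

**Definition 2** Write $x\sim_k y$ if $i(x)=i(y)$, $f(x)=f(y)$ and $t_k(x)=t_k(y)$. Write $x\sim_{k,R}y$ if, in addition, every prefix of either word has the same set $t_k$ as some prefix of the other. The $\sim_{k,R}$-class of $x$ is denoted by $[x]_{k,R}$. A language is *$k$-testable* if $\sim_k$ saturates it, and *$k$-right testable* if $\sim_{k,R}$ does.

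## 3 The automaton of a sample

This section can be read with either row of the following table.

| | $T(x)$ | $g(x)$ | $\approx$ |
|---|---|---|---|
| subwords | $s_k(x)$ | $\varepsilon$ | $\equiv_{k,R}$ |
| segments | $t_k(x)$ | $f(x)$ | $\sim_{k,R}$ |

**Definition 3** The *history* of $x$ is $H(x)=\{T(u):u\in\mathrm{Pr}(x)\}$. We put $\sigma(x)=(H(x),g(x))$.

Since $T(u)\subseteq T(ua)$, the history $H(x)$ is a chain under inclusion, with greatest element $T(x)$. For the same reason,

$$\text{the histories of the prefixes of }x\text{ are the nonempty initial parts of }H(x).\tag{1}$$

**Lemma 4** *(a) $x\approx y$ if and only if $\sigma(x)=\sigma(y)$. (b) For a letter $a$, the value $\sigma(ua)$ is determined by $\sigma(u)$ and $a$.*

*Proof.* (a) The condition on prefixes in Definitions 1 and 2 says that $H(x)=H(y)$. For segments it remains to see that $\sigma(x)$ determines $t_k(x)$ and $i(x)$. The former is the greatest element of $H(x)$. If it is empty, then $i(x)=x=f(x)$. Otherwise the least nonempty element of $H(x)$ consists of the prefix of $x$ of length $k$.

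(b) We have $H(ua)=H(u)\cup\{T(ua)\}$, and $T(u)$ is the greatest element of $H(u)$. For subwords, $T(ua)=T(u)\cup\{za:z\in T(u),\ |z|<k\}$. For segments, $T(ua)=T(u)\cup t_k(f(u)a)$ and $f(ua)=f(f(u)a)$. ∎

**Definition 5** Given a sample $S$, call a history *seen* if it is the history of a word of $\mathrm{Pr}(S)$. The automaton $M(S)$ has as states the pairs $\sigma(u)$, $u\in\Sigma^*$, for which $H(u)$ is seen. It has the transition $\sigma(u)\xrightarrow{a}\sigma(ua)$ whenever both ends are states. Its initial state is $\sigma(\varepsilon)$ and its set of final states is $\sigma(S)$.

The automaton is finite because $\sigma$ takes finitely many values, and deterministic by Lemma 4(b).

**Proposition 6** *$M(S)$ accepts the union of the $\approx$-classes of the words of $S$.*

*Proof.* The run on a word $w$, unless blocked, ends in $\sigma(w)$. So if $w$ is accepted, then $\sigma(w)=\sigma(x)$ for some $x\in S$. Conversely, suppose this equality holds. By (1), the prefixes of $w$ have the same histories as the prefixes of $x$. These are all seen, so the run is not blocked and $w$ is accepted. Lemma 4(a) finishes the proof. ∎

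**Corollary 7** *The learner $S\mapsto M(S)$ identifies in the limit every language $L$ saturated by $\approx$.*

*Proof.* Since $\sigma(L)$ is finite, along any presentation we eventually have $\sigma(S)=\sigma(L)$. From then on $M(S)$ accepts $L$. It also stops changing, because by (1) it depends only on $\sigma(S)$. ∎

## 4 k-PWTI algorithm for k-piecewise testable languages

In the subword case the states of $M(S)$ are simply the seen histories. To build it quickly we need to know which letters leave a history unchanged.

**Definition 8** For $j\ge0$, let $\alpha_j(u)=\{b\in\Sigma:ub\equiv_j u\}$.

Thus $\Sigma=\alpha_0(u)\supseteq\alpha_1(u)\supseteq\cdots$, and $\alpha_j(\varepsilon)=\emptyset$ for $j\ge1$.

**Lemma 9** *For $j\ge1$,*

$$\alpha_j(ua)=\begin{cases}\alpha_j(u)\cup\{a\}&\text{if }a\in\alpha_{j-1}(u),\\ \emptyset&\text{otherwise.}\end{cases}$$

*Proof.* We first show that

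$$b\in\alpha_j(w)\iff w\text{ has a prefix }vb\text{ with }v\equiv_{j-1}w.\tag{2}$$

Both sides fail if $b$ does not occur in $w$. Otherwise it suffices to test the right side on the longest prefix $vb$ ending in $b$. The subwords of length at most $j$ that end in $b$ form the set $s_{j-1}(v)b$ for $w$, and the set $s_{j-1}(w)b$ for $wb$. All other subwords are common to $w$ and $wb$. This proves (2).

Now take $w=ua$. A prefix $v$ of $u$ satisfies $v\equiv_{j-1}ua$ exactly when $v\equiv_{j-1}u$ and $u\equiv_{j-1}ua$. The last condition means $a\in\alpha_{j-1}(u)$. If it fails, no prefix qualifies in (2). If it holds, the prefixes $vb$ of $u$ contribute $\alpha_j(u)$, and the prefix $ua$ contributes $a$. ∎

We state the algorithm of [5] with the update rule described in the text and examples of that paper.

**Algorithm $k$-PWTI.** Create an initial state. For each $x\in S$:

1. Let $q$ be the initial state, and let $\alpha_1,\dots,\alpha_k$ be empty.
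2. Read $x$ from left to right. On a letter $a\in\alpha_k$ do nothing. On any other letter $a$:
   - find the least $j$ with $a\notin\alpha_j$, insert $a$ into $\alpha_j$, and empty $\alpha_{j+1},\dots,\alpha_k$;
   - if $q$ has no $a$-child, create one, with loops on the letters of the updated $\alpha_k$;
   - move $q$ to its $a$-child.
3. Make $q$ final.

**Theorem 10** *The output of $k$-PWTI is $M(S)$. It accepts the smallest $k$-right piecewise testable language containing $S$.*

*Proof.* A letter of $\alpha_k(u)$ leaves $H(u)$ unchanged, and any other letter $a$ appends one set to it. The subwords so gained all end in $a$, so the new history determines both $a$ and the old history. Hence $M(S)$ is a tree, with loops on $\alpha_k(u)$ added at each state $H(u)$. Every state, and therefore every edge of the tree, is visited by a word of $S$.

By Lemma 9, after reading a prefix $u$ the algorithm holds $\alpha_j=\alpha_j(u)$ for $1\le j\le k$. So it follows the runs of the sample words in $M(S)$ and creates each state, with its loops, on the first visit. Now apply Proposition 6. ∎

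### 4.1 Example of run

Take $k=2$ and $S=\{aba,aaba,aa\}$, as in [5]. Along $aba$ the pair $(\alpha_1,\alpha_2)$ becomes $(\{a\},\emptyset)$, then $(\{a,b\},\emptyset)$, then $(\{a,b\},\{a\})$. The last state therefore receives a loop on $a$. On the branch created by $aaba$, so do the states reached by $aa$ and $aaba$. The language accepted is $aba^+\cup aa^+\cup aa^+ba^+$.

### 4.2 Convergence

Equal histories have equal greatest elements, so $\equiv_{k,R}$ refines $\equiv_k$. Every $k$-piecewise testable language is thus saturated by $\equiv_{k,R}$, and $k$-PWTI identifies it by Corollary 7.

### 4.3 Time complexity

Keep the nonempty sets $\alpha_1\supseteq\alpha_2\supseteq\cdots$ on a stack, with $\alpha_1$ at the bottom, and search for $j$ from the top. All but at most two of the sets examined in a search are discarded, and each letter pushes at most one set. There are therefore $O(n)$ membership tests and insertions in all.

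Store each set, and the children of each state, in a binary trie of depth $\lceil\log_2m\rceil$. An insertion into a set copies the affected path and leaves the old version intact, as in [14]. A new state can then record all its loops by one pointer to $\alpha_k$. The total time is $O(n\log m)$, independently of $k$, and any transition can be evaluated in time $O(\log m)$.

Some such sharing is needed for the bound of [5] as well: for $k=1$, a single word with $m$ distinct letters produces $m(m+1)/2$ loops.

## 5 k-TI algorithm for k-testable languages

We recall the construction of [5]. Let $B=\Sigma^k$, regarded as an alphabet.

**Definition 11** The transducer $\tau_k$ has as states the words of length less than $k$, and starts in $\varepsilon$. On a letter $a$ it moves from $p$ to $f(pa)$. Its output $\lambda(p,a)$ is the symbol $pa\in B$ if $|p|=k-1$, and $\varepsilon$ otherwise.

A *list* is a sequence of distinct symbols of $B$. For a list $q$, let $q\wedge b$ be $q$ if $b$ occurs in $q$, and $q$ followed by $b$ otherwise. Put $q\wedge\varepsilon=q$. Let $l(u)$ be the list of the segments of length $k$ of $u$ in order of first appearance, so that $l(ua)=l(u)\wedge\lambda(f(u),a)$.

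**Definition 12** The automaton $\mathcal A(S)$ over $B$ has the states $l(u)$, $u\in\mathrm{Pr}(S)$, and the transitions $q\xrightarrow{b}q\wedge b$ between them. The output of $k$-TI is the *cascade product* $\mathcal A(S)\circ\tau_k$. Its states are the pairs formed by a state of each factor, and its transitions are

$$(q,p)\xrightarrow{a}\bigl(q\wedge\lambda(p,a),\,f(pa)\bigr)\tag{3}$$

whenever $q\wedge\lambda(p,a)$ is a state of $\mathcal A(S)$. The initial state is $(l(\varepsilon),\varepsilon)$, and the final states are $(l(x),f(x))$ for $x\in S$.

These are the final states used in [5], in the proof of Theorem 15 and in Section 4.1. One cannot allow an arbitrary second component, as Definition 11 of [5] would suggest: for $k=2$, the words $aba$ and $abab$ have the same list but are not equivalent.

**Theorem 13** *For every sample $S$,*

$$L(\mathcal A(S)\circ\tau_k)=\bigcup_{x\in S}[x]_{k,R},$$

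*which is the smallest $k$-right testable language containing $S$. In particular, $L(\mathcal A(\{x\})\circ\tau_k)=[x]_{k,R}$ for every word $x$.*

*Proof.* Identify a list $(b_1,\dots,b_r)$ with the chain $\emptyset\subset\{b_1\}\subset\dots\subset\{b_1,\dots,b_r\}$. Each letter adds at most one segment, so $l(u)$ becomes $H(u)$, and the states of $\mathcal A(S)$ become the seen histories. Rule (3) then reads: go from $\sigma(u)$ to $\sigma(ua)$ if $H(ua)$ is seen. Thus the product and $M(S)$ have the same initial state, the same runs from it and the same final states. Now apply Proposition 6. ∎

### 5.1 Example of run

Take $k=2$ and $S=\{aba\}$. The states of $\mathcal A(S)$ are $()$, $(ab)$ and $(ab,ba)$, and the product accepts $a(ba)^+=[aba]_{2,R}$. The run on $ababa$ passes through the state $((ab,ba),b)$, which the sample never visits. This is why Definition 5 asks only that the history of a state be seen.

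### 5.2 Convergence

By definition $\sim_{k,R}$ refines $\sim_k$, so it saturates every $k$-testable language. The product accepts the same language as $M(S)$ and, by (1), it too depends only on $\sigma(S)$. Hence $k$-TI identifies every $k$-testable language in the limit, exactly as in Corollary 7.

### 5.3 Time complexity

The transducer has at most $m+m^2+\dots+m^k\le2m^k$ transitions. With words coded as integers, it is tabulated in time $O(m^k)$.

The automaton $\mathcal A(S)$ is a tree with loops and has at most $n$ states. It is built while reading the transduced sample. When a symbol $b$ has no transition at the current state $q$, create the child $q\wedge b$ and give it the loops of $q$ together with a loop on $b$. Filling the new row of the table takes time $O(m^k)$.

The table of the product has at most $2m^kn$ entries, each obtained from (3) in constant time. The final states are found by running the sample. The total time is $O(m^kn)$.

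## 6 Conclusions

The two learners of García and Ruiz compute one automaton, $M(S)$, for two choices of the set $T(x)$. Its language and its convergence follow from the fact that the history of a word determines the histories of its prefixes. What distinguishes the families is only how histories are handled: by lists for segments, and by the nested alphabets of Lemma 9 for subwords.
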